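# How fragmented is the set of portfolios with a given volatility?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The portfolios with a prescribed volatility form the intersection of a sphere with a convex body. This set can have many components and arbitrarily narrow bottlenecks, which obstruct the random walks used to sample it. We prove that, at the volatility of a random portfolio, its fragmentation is bounded independently of the number of assets, the covariance matrix and the constraints. For every convex body, the $m$ largest components miss an expected fraction $O(1/\log m)$ of the set, and this order is optimal. For the simplex of long-only portfolios the worst case is $(1-1/\sqrt2)^m$, up to a factor $O(m)$. The first bound survives cutting the set along its bottlenecks. As a consequence, $m$ Great Cycle Walks with uniform starting points reproduce the uniform distribution, with expected error $O(1/\log m)$, after polynomially many steps.

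## 1 Introduction

We study a question in Convex Geometry that comes from Financial Economics. Pick a random point of a convex body, and intersect the body with the origin-centered sphere through that point. How many connected pieces are needed to account for most of the intersection? We show that the answer does not grow with the dimension, even if pieces joined by a very narrow passage are counted separately.

### 1.1 Financial background

The low-volatility anomaly is the observation that riskier stocks do not earn the premium that classical theory predicts. Bachelard, Chalkis, Fisikopoulos and Tsigaridas [2] test it by drawing portfolios uniformly among all those with a given variance. In later work [3] they use random portfolios under more general investor constraints.

Such a test needs the sample to represent the whole iso-volatility set. If a random walk is trapped in a negligible part of the set, its output may say little about that volatility level.

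### 1.2 Connection to geometry and previous work

In [2] the iso-volatility set is the intersection of a sphere with a simplex in $\mathbb R^d$. Its components are read off a graph on the vertices, so there are at most $d+1$ of them. The method estimates the volume of each component and runs a random walk inside it. One of the proposed walks is the Great Cycle Walk (GCW), a spherical Hit-and-Run, which is analyzed without a convergence rate. The authors single out bottlenecks as the chief obstacle, and suggest allowing general polytopes. There the number of components can be exponential: a sphere can meet a cube in $2^d$ congruent pieces.

The polynomial mixing bounds that we know for such problems assume good connectivity. They cover geodesically convex sets [10], star-shaped bodies with a large kernel [7] and, most recently, sets with a Poincaré inequality and controlled volume growth [17]. Koehler, Lee and Vuong [13] show that a few stationary starting points compensate for multimodality, provided that the chain has a higher-order spectral gap. Chatterjee [8] describes the uniform distribution on the intersection of a regular simplex with a concentric sphere. We know of no earlier dimension-free bound on how the volume is shared among components, or among regions separated by bottlenecks.

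### 1.3 Contributions

We draw the volatility level as that of a uniformly random feasible portfolio, and prove three results.

1. Under arbitrary convex constraints, the $m$ largest components miss an expected fraction $O(1/\log m)$. Some polytopes attain this order (Theorem 4).
2. For long-only portfolios the fraction decays exponentially, with optimal base $1-1/\sqrt2$. Eight components carry more than $99.5\%$ on average, in every market (Theorem 5).
3. GCW satisfies a polynomial-time guarantee with no connectivity assumption. Its error with $m$ starting points has the optimal order $1/\log m$ (Theorem 6).

The main tool is an isoperimetric inequality in which each point is enlarged in proportion to its tangent length to the sphere (Lemma 2). An optimal transport argument extends its consequences from components to bottlenecks (Theorem 3).

**Structure of the paper.** Section 2 sets up the model and the tools. Section 3 states the results, and Section 4 discusses their limits. All proofs are in the Appendix.

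## 2 Geometric modeling and tools

**Notations.** Throughout, $P\subset\mathbb R^d$, $d\ge3$, is a convex body of diameter at most $D$, and $\mu$ is the uniform probability measure on $P$. We put $g(x)=|x|^2$, and sets such as $\{g>c\}$ are subsets of $P$. The letter $C$ denotes absolute constants that may change from line to line. We write $\|\cdot\|$ for total variation distance.

### 2.1 Geometric modeling

Let the covariance matrix $\Sigma$ be positive definite. An affine change of coordinates turns the feasible portfolios into a body $P$, and their variance into $g$ plus a constant. For long-only portfolios $P$ is a simplex.

The iso-volatility set at level $c$ is $\mathcal K_c=\{g=c\}$. Let $\pi_c$ be its normalized surface measure. If $X\sim\mu$, then $\pi_c$ is the law of $X$ given $g(X)=c$. Let $w_1(c)\ge w_2(c)\ge\cdots$ be the $\pi_c$-measures of the components of $\mathcal K_c$. We study
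$$\mathcal L_m(P)=\mathbb E\Big[1-\sum_{i\le m}w_i(g(X))\Big],\qquad X\sim\mu .$$

### 2.2 Peaks and halos

A *peak* at level $c>\min_Pg$ is a connected component of $\{g\ge c\}$. Two peaks are either nested or disjoint. For $g(x)\ge c$, let $\tau_c(x)=\sqrt{g(x)-c}$ be the tangent length from $x$ to the sphere.

**Lemma 1.**

(a) *If $A$ is a peak, then $P\setminus A$ is convex.*

(b) *Let $A,A'$ be disjoint peaks at levels $c\le c'$. For $x\in A$ and $y\in A'$,*
$$\langle x,y\rangle-c<-\tau_c(x)\tau_c(y),\quad\text{or equivalently}\quad |x-y|>\tau_c(x)+\tau_c(y).$$

(c) *Suppose that almost every level has at most $m$ peaks of measure greater than $\varepsilon$. Then $\mathcal L_m(P)\le\sup\sum_a\mu(A_a)$, where the supremum is over finite families of disjoint peaks of measure at most $\varepsilon$. Their levels may be restricted to any countable dense set.*

Part (b) suggests the following definition. The *halo* of a set $A\subset\{g>c\}$ is
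$$N_c(A)=\bigcup_{x\in A}\{y:\ |y-x|<\tau_c(x)/2\}.$$
Disjoint peaks have disjoint halos. The next lemma shows that a small set is much smaller than its halo.

**Lemma 2.** *For every Borel set $A\subset\{g>c\}$,*
$$\mu(N_c(A))\ \ge\ \frac1{600}\,\mu(A)\log\frac{\mu(g<c)}{\mu(A)} .$$

The lemma is related to the dilation inequalities of [14, 16] and to the logarithmic isoperimetric inequality of [11]. Like them, it is proved by localization.

We use it in the following form. Suppose that sets $A_a\subset\{g>c_a\}$ have disjoint halos, and that $\mu(A_a)\le\varepsilon<1$ and $\mu(g<c_a)\ge\sqrt\varepsilon$ for all $a$. The halos have total measure at most one, so
$$\sum_a\mu(A_a)\le\frac{1200}{\log(1/\varepsilon)}.\tag{1}$$

### 2.3 Bottlenecks

To model bottlenecks, we delete a small set $Z$ and label the pieces that remain. The labels on different spheres need not be related.

**Theorem 3.** *Let $\Lambda\ge2$ and $0<s\le D$. Let $Z\subset P$ be a Borel set with $\mu(Z)\le(s/D)(d\Lambda)^{-25}$. Let $\ell:P\to\mathbb N$ be a Borel function such that*
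$$\ell(x)=\ell(y)\quad\text{whenever}\quad x,y\notin Z,\ \ |x|=|y|,\ \ |x-y|\le s .$$
*Then the share $w(x)=\pi_{g(x)}\{\ell=\ell(x)\}$ satisfies $\mu(w\le e^{-\Lambda})\le C/\Lambda$.*

### 2.4 Great Cycle Walk (GCW)

We recall the walk of [2], with uniform target. From $x\in\mathcal K_c$ it chooses a uniformly random great circle through $x$. It takes the maximal arc of that circle that lies in $P$ and contains $x$, and moves to a uniform point of this arc.

Let $k_x^t$ be the law of the walk after $t$ steps from $x$, and let $\kappa_t(x,\cdot)$ be its density with respect to $\pi_c$. A walk that has spread evenly over a fraction $w$ of $\mathcal K_c$ has density $1/w$ there.

## 3 Results

**Theorem 4.** *For every convex body $P$ and every $m\ge2$, we have $\mathcal L_m(P)\le C/\log m$. For every $m\ge2$ there is a polytope $P$, of dimension $O(\log m)$, with $\mathcal L_m(P)\ge1/(C\log m)$.*

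Long-only portfolios behave much better.

**Theorem 5.** *Let $\rho=1-1/\sqrt2$. Every simplex $\Delta$ satisfies*
$$\mathcal L_m(\Delta)\le8(m+2)\rho^m .$$
*For $m\ge3$, the regular $m$-dimensional simplex centered at the origin has $\mathcal L_m\ge\rho^m$.*

A large component may still contain bottlenecks. The last theorem takes them into account.

**Theorem 6.** *Suppose that $P$ contains a ball of radius $r$. Let $m\ge2$ and $t\ge\big(\frac{dD}{r}\log m\big)^C$.*

(a) *If $X_0,X_1,\dots$ is GCW started from $X_0\sim\mu$, then*
$$\Pr[\kappa_t(X_0,X_t)>m]\le \frac C{\log m}.$$

(b) *Let $c=g(X)$ with $X\sim\mu$. Given $c$, let $Y_1,\dots,Y_m$ be independent with law $\pi_c$. Then*
$$\mathbb E\,\Big\|\frac1m\sum_{i=1}^mk^t_{Y_i}-\pi_c\Big\|\le\frac C{\log m}.$$

A walk never leaves its component, so the left side in (b) is at least $\mathcal L_m(P)$. By Theorem 4, no number of steps improves the order of the error. For long-only portfolios one can take $D/r\le2d\sqrt{\operatorname{cond}\Sigma}$.

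**Remarks 7.**

1. Theorems 4 and 6 also apply to the convex body $\{g\le c^*\}$, whose iso-volatility sets are those of $P$ below $c^*$. They therefore cover a random portfolio conditioned on any volatility cap, however unlikely that event is.
2. Averaging over the level is necessary. At some levels the regular simplex has $d+1$ components of equal size.
3. Convexity of the risk measure alone is not enough. The body $\{|x_i|+|x_j|\le2\ \text{for all } i\ne j\}$ consists of the cube $[-1,1]^d$ and $2d$ pyramids, whose total volume equals that of the cube. Hence, with probability $1/2$, the level set of $\max_i|x_i|$ through a random point has $2d$ congruent components.

## 4 Discussion

At a typical volatility, a bounded number of regions carry almost all portfolios, and GCW explores a non-negligible share of them in polynomial time.

These are geometric guarantees rather than a practical sampler. The exponent in Theorem 6 is large, and the theorem assumes uniform starting points. The results do not control one prescribed level, in particular a level far in the upper tail.

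Two questions remain open. The first is whether simplices satisfy a version of Theorem 3 with exponential decay in $\Lambda$. The second is whether the entropy $\mathbb E\sum_iw_i\log(1/w_i)$ is bounded over all polytopes. Theorem 5 gives such a bound for simplices, while Theorem 4 just misses it.

## Appendix A: Proofs

### A.1 Lemma 1

(a) Suppose that $x\in A$ lies on a segment in $P$. Since $g$ is convex, it is nondecreasing from $x$ towards one of the endpoints. That endpoint belongs to $A$.

(b) The segment $[x,y]$ contains a point with $g<c$, since otherwise $y\in A$. The first inequality now follows from
$$g((1-\lambda)x+\lambda y)-c=\big((1-\lambda)\tau_c(x)-\lambda\tau_c(y)\big)^2+2\lambda(1-\lambda)\big(\langle x,y\rangle-c+\tau_c(x)\tau_c(y)\big).$$
It is equivalent to the second because
$$|x-y|^2=\tau_c(x)^2+\tau_c(y)^2-2(\langle x,y\rangle-c).\tag{2}$$

(c) Let $o$ minimize $g$ on $P$. Then $g$ increases strictly along every ray from $o$ in $P$. Sliding along these rays retracts a peak $A$ at level $c$ onto $A\cap\mathcal K_c$, which is therefore a component of $\mathcal K_c$. Hence $\mathcal L_m(P)\le\mu(U)$, where $U$ is the union of all peaks of measure at most $\varepsilon$.

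If $x\in U$, every later point of $P$ on its ray lies in a peak that has measure in $(0,\varepsilon]$ and level in the given dense set. There are countably many such peaks, and they cover $U$ except for at most one point on each ray. Since peaks are nested or disjoint, a finite union of them is a disjoint union of some of them. ∎

### A.2 Lemma 2

We use the localization lemma [14, 9]: if two continuous functions on $P$ have positive $\mu$-integrals, then they have positive integrals for some log-concave probability measure supported on a segment or a point of $P$.

By inner regularity we may assume that $A$ is compact and has positive measure. If the lemma fails, there is $z$ such that
$$\mu(N_c(A))<z\mu(A),\qquad \mu(g<c)>e^{600z}\mu(A).$$
Choose continuous functions $\phi,\psi,\chi:P\to[0,1]$ as follows.

- The function $\phi$ equals $1$ on $A$ and is supported in a small neighborhood of $A$. If the neighborhood is small enough, the closed balls of radius $\tau_c(x)/4$ about the points $x\in\operatorname{supp}\phi$ form a compact set $N'\subset N_c(A)$.
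- The function $\psi$ equals $1$ on $N'\cap P$ and vanishes outside $N_c(A)$.
- The function $\chi$ approximates $1_{\{g<c\}}$ from below.

We can arrange that $z\phi-\psi$ and $\chi-e^{600z}\phi$ have positive integrals. Let $\nu$ be the measure given by localization, and put $\alpha=\int\phi\,d\nu$, $M=\nu(N')$ and $b=\nu(g<c)$. Then $0<\alpha\le M<z\alpha$ and $b>e^{600z}\alpha$. In particular $\nu$ is not a point mass. We reach a contradiction by proving
$$b\le\alpha\,e^{600M/\alpha}.\tag{3}$$

Parametrize the line of $\nu$ by arc length $x$, so that $g-c=x^2-R^2$ with $R>0$. By symmetry, assume that $(R,\infty)$ carries at least half of $\phi\,d\nu$. Fix a median $x\in\operatorname{supp}\phi$ of that part. Put $h=x-R$, $L=x+R$ and $u=\sqrt{hL}/4=\tau_c(x)/4$. Then
$$\nu[x-h,x]\ge\frac\alpha4,\qquad \nu[x,\infty)\ge\frac\alpha4,\qquad \nu[x-u,x]\le M,\qquad b\le\nu[x-L,x].$$

*Case $u<2h$.* Here $L=16u^2/h<32u$. The tail $F(y)=\nu[y,\infty)$ is log-concave, so
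$$b\le F(x)\Big[\Big(1+\frac M{F(x)}\Big)^{32}-1\Big]\le\frac\alpha4\Big(1+\frac{4M}\alpha\Big)^{32}.$$
The last step holds because the middle expression decreases in $F(x)$. This gives (3).

*Case $u\ge2h$.* Let $k=\lfloor u/h\rfloor\ge2$, so that $L\le36k^2h$. The sequence $a_i=\nu[x-(i+1)h,\,x-ih]$ is log-concave. Define $q\ge0$ by $a_{k-1}=a_0q^{k-1}$. Then $a_i\ge a_0q^i$ for $0\le i<k$, and $a_i\le a_0q^i$ for $i\ge k$. With $S=\sum_{i=0}^{k-1}q^i$ we get $a_0S\le M$. Hence $S\le4M/\alpha$ and
$$b\le\sum_{i=0}^{36k^2-1}a_i\le M\sum_{j=0}^{36k-1}q^{kj}.$$
If $q^k\le1/2$, then $b\le2M$. Otherwise $S\ge k/2$, and also $S\ge\frac{k^2}4\log q$ when $q>1$. In that case $b\le72MS\,e^{144S}$. Since $M/\alpha\ge1$, both bounds imply (3). ∎

### A.3 Theorem 3

We may assume that $\Lambda$ exceeds any given absolute constant. Put
$$\xi=1/\Lambda,\qquad\varepsilon=e^{-\Lambda/2},\qquad H=(4d\Lambda)^2,\qquad\Omega=\max_Pg-\min_Pg .$$
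Define $c_0<c_1$ by $\mu(g\le c_0)=\xi$ and $\mu(g\le c_1)=2\xi$. We use three known facts.

**(F1)** For $x,y\in P$, the derivative of $\lambda\mapsto g((1-\lambda)x+\lambda y)$ on $[0,1]$ is at most $4\Omega$ in absolute value. This is Markov's inequality for quadratic polynomials.

**(F2)** A quadratic polynomial $q$ satisfies $\sup_P|q|\le(4d/\mu(F))^2\sup_F|q|$ for every measurable $F\subset P$ [5]. Taking $F=\{c_0\le g\le c_1\}$ and $q=g-(c_0+c_1)/2$ gives $c_1-c_0\ge\Omega/H$. By convexity, if $g(y)\le c_0$, the derivative in (F1) is at most $-\Omega/H$ wherever the value is at least $c_1$.

**(F3)** Two absolutely continuous measures of equal mass on $P$ are joined by a Brenier map $S$. It is the gradient of a convex function, and it maximizes $\int\langle x,Sx\rangle$ among transport maps. Suppose that gradients of convex functions $S_i$ send an absolutely continuous measure to $f_i\mu$. Then a convex combination $\sum\lambda_iS_i$ sends it to $f\mu$, where $\int f^pd\mu\le\sum\lambda_i\int f_i^pd\mu$ for all $p>1$ ([15] and [1, Proposition 9.3.9]). In particular, a common upper bound for the $f_i$ also bounds $f$.

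Let $T$ be the Brenier map from $\mu$ to $\mu(\cdot\mid g\le c_0)$. For $c\ge c_1$ and $g(x)>c$, the segment $[x,Tx]$ meets $\mathcal K_c$ exactly once. Let $\ell_c(x)$ be the label of the meeting point. The classes of $\ell_c$ will play the role of peaks. We write $\mathbb E_c$ for the average over $c\in[c_1,c_1+\Omega]$.

**Step 1: translations rarely change $\ell_c$.** We claim that, for every vector $v$,
$$\mathbb E_c\,\mu\big\{x:\ [x,x+v]\subset\{g>c\},\ \ell_c(x)\ne\ell_c(x+v)\big\}\le\delta:=28H\Lambda\frac Ds\,\mu(Z).\tag{4}$$

For $x\in P\cap(P-v)$ and $\sigma,\lambda\in[0,1]$, put
$$\Gamma_x(\sigma,\lambda)=(1-\lambda)(x+\sigma v)+\lambda\big[(1-\sigma)Tx+\sigma T(x+v)\big].$$
By (F3), $\mu\{x:\Gamma_x(\sigma,\lambda)\in Z\}\le\Lambda\mu(Z)$ for each fixed $(\sigma,\lambda)$.

Suppose that $[x,x+v]\subset\{g>c\}$. For each $\sigma$ there is a unique $\lambda(\sigma)$ with $\Gamma_x(\sigma,\lambda(\sigma))\in\mathcal K_c$. By (F1) and (F2), $|\lambda'|\le4H$, so this curve in $\mathcal K_c$ has speed at most $5HD$. Let $n=\lceil5HD/s\rceil$. The points of the curve with $\sigma=0,\frac1n,\dots,1$ are consecutively within distance $s$. If the two end labels differ, one of these points lies in $Z$.

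For fixed $x$ and $\sigma$, (F1) shows that the fraction of levels $c$ for which the point lies in $Z$ is at most $4\int_0^11_Z(\Gamma_x(\sigma,\lambda))\,d\lambda$. Integrating over $x$ and summing over the $n+1\le7HD/s$ values of $\sigma$ gives (4).

**Step 2: the classes are separated outside a small set.** Let $0<\eta<1/2$ and $h=20\eta\Omega$. For each $c\ge c_1$ we construct $V_c\subset\{g\ge c+2h\}$ such that
$$x,y\in V_c,\ \ \ell_c(x)\ne\ell_c(y)\quad\Longrightarrow\quad\langle x,y\rangle\le c+h,\tag{5}$$
$$\mathbb E_c\,\mu(\{g>c\}\setminus V_c)\le(d+40)\eta+Cd^2\delta/\eta^2.\tag{6}$$

By John's theorem, $z+E\subset P\subset z+dE$ for some point $z$ and origin-centered ellipsoid $E$. Let $P'=(1-\eta)P+\eta z$, so that $\mu(P\setminus P')\le d\eta$. Put $U=P'\cap\{g\ge c+h/2\}$. For $x\in U$, the ellipsoid $x+\eta E$ lies in $P$, and two applications of (F1) give $g\ge g(x)-8\eta\Omega>c$ on it.

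Call $x\in U$ *unstable* if $\ell_c\ne\ell_c(x)$ on at least a quarter of $x+\eta E$. Let $u_c$ be the measure of the unstable points. By (4), $\mathbb E_cu_c\le4\delta$. If $x,y\in U$ are stable and $x-y\in(\eta/d)E$, their ellipsoids share a fraction at least $(1-\frac1{2d})^d\ge\frac12$ of their volume. Hence $\ell_c(x)=\ell_c(y)$.

We now build a matching inside $P'\cap\{g\ge c+2h\}$. Enumerate the triples $(a,b,v)$ with $a\ne b$ in $\mathbb N$ and $v\in\mathbb Q^d$. For each triple in turn, match $x$ to $x+v$ whenever both are still unmatched, $\ell_c(x)=a$, $\ell_c(x+v)=b$ and $\langle x,x+v\rangle>c+h$. Let $V_c$ consist of the unmatched points that are Lebesgue density points of the unmatched part of their own class. A pair violating (5) would leave a set of positive measure matchable by some rational $v$ close to $y-x$. Thus (5) holds.

Let $M$ be the measure of all matched points. Color the labels red and blue at random. For some coloring, the matching sends a red set $W$, of measure at least $M/8$, onto a blue set $W'$. Let $S$ be the Brenier map from $\mu|_W$ to $\mu|_{W'}$. By optimality, $\langle x,Sx\rangle$ has average at least $c+h$ on $W$. It never exceeds $c+\Omega$. Therefore $\langle x,Sx\rangle\ge c+h/2$ on a subset of measure at least $10\eta\,\mu(W)$.

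For $x$ in this subset, the segment $[x,Sx]$ lies in $U$ and its endpoints have different labels. Divide it into $n'=\lceil2d^2/\eta\rceil$ equal parts. One of the $n'+1$ division points must be unstable. By (F3), each map $(1-\lambda)\,\mathrm{id}+\lambda S$ sends $\mu|_W$ to a measure at most $\mu$. Hence $10\eta M/8\le(n'+1)u_c$. Together with $\mathbb E_c\,\mu(c<g<c+2h)\le40\eta$, this proves (6).

**Step 3: choosing finitely many levels.** Call a label $a$ *light* at level $c\ge c_1$ if $\mu\{g>c,\ \ell_c=a\}\le\varepsilon$. Call a point $y$ light if $g(y)\ge c_1$ and $\ell(y)$ is light at level $g(y)$. Let $\beta$ be the measure of the light points. At each level at most $1/\varepsilon$ labels are not light, so
$$\mu(w\le e^{-\Lambda})\le\beta+2\xi+e^{-\Lambda}/\varepsilon .$$
It remains to prove that $\beta\le C\xi$.

Put $x_\lambda=(1-\lambda)x+\lambda Tx$. For $x\sim\mu$, (F3) shows that the density $f$ of $x_\lambda$ satisfies $\int(f-1)^2d\mu\le\lambda\Lambda$. So for $\lambda\le\xi^3$, the point $x_\lambda$ is light with probability at least $\beta-\xi$. Average over $\lambda\in[0,\xi^3]$. For a set of $x$ of measure at least $\beta-2\xi$, the point $x_\lambda$ is then light for a set of $\lambda$ of length at least $\xi^4$. For each such $x$, (F2) shows that $\ell_c(x)$ is light at level $c$ for a set of levels of length at least $\xi^4\Omega/H$.

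Draw $J=\lceil H\Lambda^4\rceil$ independent uniform levels from $[c_1,c_1+\Omega]$. Let $F$ be the set of $x$ such that, for some drawn level $c<g(x)$, the label $\ell_c(x)$ is light at level $c$. Then $\mathbb E\mu(F)\ge\beta/2-\xi$.

Take $\eta=\xi/(dJ)$, and remove from $F$ the set $\{g>c\}\setminus V_c$ for every drawn level $c$. By (6), the expected loss is at most
$$15\xi+Cd^{12}\Lambda^{23}(D/s)\mu(Z)\le16\xi .$$
Fix levels for which the remaining set $F'$ has $\mu(F')\ge\beta/2-17\xi$.

Partition $F'$ into sets $A_{c,a}$, where $c$ is the lowest drawn level at which $\ell_c(x)$ is light, and $a=\ell_c(x)$. Each has measure at most $\varepsilon$. Take $x\in A_{c,a}$ and $y\in A_{c',a'}$ from different sets, with $c\le c'$. Both points lie in $V_c$. Moreover $\ell_c(y)\ne a$, since otherwise $y$ would belong to $A_{c,a}$. By (2), (5) and $\tau_c^2\ge2h$ on $V_c$,
$$|x-y|^2\ge\tau_c(x)^2+\tau_c(y)^2-2h\ge\tfrac12\big(\tau_c(x)^2+\tau_c(y)^2\big)\ge\tfrac14\big(\tau_c(x)+\tau_{c'}(y)\big)^2 .$$
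So the halos $N_c(A_{c,a})$ are disjoint. Since $\mu(g<c)\ge2\xi\ge\sqrt\varepsilon$, inequality (1) gives $\mu(F')\le2400\xi$. Hence $\beta\le C\xi$. ∎

### A.4 Theorem 4

*Upper bound.* Apply Lemma 1(c) with $\varepsilon=1/m$. Define $c_*$ by $\mu(g<c_*)=\sqrt\varepsilon$. Given disjoint peaks $A_a$ at levels $c_a$, put $c_a'=\max(c_a,c_*)$ and replace $A_a$ by $A_a\cap\{g>c_a'\}$. This loses measure at most $\sqrt\varepsilon$ in total. By Lemma 1(b), the halos of the new sets at the levels $c_a'$ are disjoint. Now (1) gives $\mathcal L_m(P)\le m^{-1/2}+1200/\log m$.

*Lower bound.* Let $d=\lceil4\log(4m)\rceil$ and $\varphi=1/(6d)$. We partition the unit sphere by random ball carving, as in [6]. Draw independent uniform caps of angular radius $\pi/4$ until they cover the sphere, and assign each point to the first cap that contains it. Each cell has normalized measure at most $e^{-d/4}\le1/(4m)$.

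Call a point *padded* if the cap of radius $\varphi$ about it lies in one cell. This happens if the first center within distance $\pi/4+\varphi$ of the point is within distance $\pi/4-\varphi$. The probability of that is at least
$$\Big(\frac{\pi/4-\varphi}{\pi/4+\varphi}\Big)^{d-1}>\frac12 .$$
Fix a partition in which at least half of the sphere is padded. Let $\mathcal W$ be the union of the cell boundaries, put $h=\varphi^2/2$, and define
$$P_0=\{x:\ |x|\le1+h,\ \ \langle x,y\rangle\le1\text{ for all }y\in\mathcal W\}.$$
Let $P$ be a polytope with $P_0\subset P\subset(1+h/2)P_0$.

Consider a radius $R\in(1+h/2,\,1+h]$. The set $\mathcal K_{R^2}$ avoids $R\mathcal W$, so each of its components lies over one cell. It contains all padded directions, because $(1+h)\cos\varphi\le1$. Hence $w_i(R^2)\le1/(2m)$ for all $i$. The probability that $|X|$ falls in this range is at least
$$\frac{(1+h)^d-(1+h/2)^d}{2(1+h)^{2d}}\ge\frac{dh}5=\frac1{360d}.$$
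Therefore $\mathcal L_m(P)\ge1/(720d)$. ∎

### A.5 Theorem 5

Let $v_i$ be the vertices of $\Delta$. We consider only levels different from all $g(v_i)$. The main step is the following claim.

*Among any $j$ disjoint peaks $A_1,\dots,A_j$, one has measure at most $8\rho^{j-1}$.*

Assume $j\ge2$, and let $c_a$ be the level of $A_a$. By Lemma 1(a), each peak contains a vertex. Write $X=\sum e_iv_i/\sum e_i$, where the $e_i$ are independent standard exponential variables. Put
$$T_a=\sum_{v_i\in A_a}\tau_{c_a}(v_i)\,e_i,\qquad G(u)=\sum_bu_b+2\Big(\sum_{b<b'}u_bu_{b'}\Big)^{1/2}.$$

**Step 1: a necessary condition.** We show that
$$X\in A_a\quad\Longrightarrow\quad T_a>G\big((T_b)_{b\ne a}\big).\tag{7}$$

Write $\hat x=(x,1)$, and let $K$ be the cone generated by $\{\hat x:x\in\Delta\setminus A_a\}$. It is convex by Lemma 1(a), and it contains $\hat v_i$ for every $v_i\notin A_a$. The vector $\sum_{v_i\in A_b}e_i\hat v_i$ is a convex combination of the vectors $T_b\hat v_i/\tau_{c_b}(v_i)$ with $v_i\in A_b$. It therefore suffices to choose one vertex $p_b$ in each peak, put $\tau_b=\tau_{c_b}(p_b)$, and prove that
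$$Y(s)=s\,\frac{\hat p_a}{\tau_a}+\sum_{b\ne a}T_b\frac{\hat p_b}{\tau_b}\ \in K\qquad\text{for }0\le s\le G\big((T_b)_{b\neq a}\big).$$

Let $Q$ be the bilinear form with $Q(\hat x,\hat y)=\langle x,y\rangle-c_a$. For $b\ne a$, put $\delta_b=c_b-c_a$ and $\beta_b=-Q(\hat p_a,\hat p_b)/\tau_a$. Lemma 1(b), applied at the lower of the two levels, gives $\beta_b>\sqrt{\tau_b^2+\max(\delta_b,0)}$. Hence $Q(\hat p_b,\hat p_b)=\tau_b^2+\delta_b<\beta_b^2$. For distinct $b,b'\ne a$, the same lemma and the Cauchy–Schwarz inequality give
$$Q(\hat p_b,\hat p_{b'})<\min(\delta_b,\delta_{b'})-\tau_b\tau_{b'}\le\beta_b\beta_{b'}-2\tau_b\tau_{b'} .$$
Put $B=\sum_{b\ne a}T_b\beta_b/\tau_b\ge\sum_{b\ne a}T_b$. With indices different from $a$, we obtain
$$Q(Y(s),Y(s))<(s-B)^2-4\sum_{b<b'}T_bT_{b'} .$$
The right side vanishes at $s^*=B+2(\sum_{b<b'}T_bT_{b'})^{1/2}$, and $s^*\ge G((T_b)_{b\ne a})$. Thus $Y(s^*)$ represents a point with $g<c_a$, so it lies in $K$. Since also $Y(0)\in K$, convexity proves (7).

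**Step 2: its probability.** Choose $a$ with the smallest $\mathbb ET_a$, and put $U_b=T_b/\mathbb ET_b$. By (7), $\mu(A_a)\le\Pr[U_a>G((U_b)_{b\ne a})]$.

The $U_b$ are independent, and each is a convex combination of standard exponentials. By Jensen's inequality, $\mathbb Ef(U_b)\le\mathbb Ef(e_1)$ for convex $f$. Taking $f(u)=(u-s+1)_+$ gives $\Pr[U_a>s]\le e^{1-s}$ for $s\ge1$, and this bound is trivial for $s<1$. The function $G$ is concave on the orthant, so $e^{-G}$ is convex. With $k=j-1$ we get
$$\mu(A_a)\le e\,\mathbb E\,e^{-G(e_1,\dots,e_k)}=e\,\mathbb E\big(2+\sqrt2\sqrt{1-|u|^2}\big)^{-k}.$$
Here $u=(e_1,\dots,e_k)/(e_1+\dots+e_k)$, and we integrated out the sum, which is a Gamma variable independent of $u$.

Let $\theta=\sqrt2-1$, and note that $\rho=1/(2+\sqrt2)$. Using $\sqrt{1-|u|^2}\ge1-|u|^2$ and then Jensen's inequality,
$$\big(2+\sqrt2\sqrt{1-|u|^2}\big)^{-k}\le\rho^k(1-\theta|u|^2)^{-k}\le\rho^k\sum_iu_i(1-\theta u_i)^{-k-1}.$$
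Differentiate the identity $\mathbb E(1-\theta u_1)^{-k}=\mathbb Ee^{\theta e_1}=(1-\theta)^{-1}$ in $\theta$. This shows that the last sum has expectation $(1-\theta)^{-2}$. Since $e(2-\sqrt2)^{-2}<8$, the claim follows.

**Step 3: conclusion.** By the claim, Lemma 1(c) applies with $\varepsilon=8\rho^m$. In each family of that lemma, the $j$-th largest peak has measure at most $\min(\varepsilon,8\rho^{j-1})$. Summing over $j$ gives
$$\mathcal L_m(\Delta)\le m\varepsilon+\frac{\varepsilon}{1-\rho}\le8(m+2)\rho^m.$$

For the centered regular simplex with $m+1$ vertices, $g$ is an increasing function of $\sum x_i^2$, where the $x_i$ are barycentric coordinates. If $\sum x_i^2>1/2$, exactly one coordinate exceeds $1/2$. At such a level $\mathcal K_c$ splits into $m+1$ congruent relatively open parts. These levels have probability at least $(m+1)\Pr[x_1>1/\sqrt2]=(m+1)\rho^m$. Hence $\mathcal L_m\ge\rho^m$. ∎

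### A.6 Theorem 6

We may assume that $m$ is large. Put $\Lambda=\frac13\log m$.

Let $x,y$ lie at angle $\vartheta$ on a sphere of radius $R$, and let $\omega$ be the area of the unit $(d-2)$-sphere. If a maximal great-circle arc in $P$, of length $L$, contains both points, then the one-step density of GCW with respect to surface measure is
$$\frac2{\omega\,L\,(R\sin\vartheta)^{d-2}}.\tag{8}$$
Otherwise it is zero. Always $L\le\pi D$. The density is symmetric in $x$ and $y$, so $\kappa_t$ is symmetric and the chain $(X_n)$ is stationary.

**Step 1: consecutive points have similar futures.** This is the entropy method, as used in [4]. Let $I_n=\mathbb E\log\kappa_n(X_0,X_n)$, the mutual information of $X_0$ and $X_n$ given the level.

The set $\mathcal K_c$ lies on the boundary of the convex body $\{g\le c\}$, so its area is at most $\pi\omega D^{d-1}$. By (8),
$$\log\kappa_1\le\log2\pi+(d-1)\log\frac DL+(d-2)\log\frac L{R\sin\vartheta}.$$
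Given the arc, $\Pr[R\sin\vartheta\le uL]\le2\pi u$. Moreover $L\ge\min(|X_0|,\operatorname{dist}(X_0,\partial P))$, so $\Pr[L<ur]\le(d+1)u$ for $u\le1$. Hence $I_1\le Cd\log(dD/r)$.

By the chain rule, $I_n-I_{n+1}=I(X_1;X_{n+1}\mid X_0)$. By data processing, this quantity is nonincreasing in $n$. Thus $I(X_1;X_t\mid X_0)\le I_1/(t-1)$, and Pinsker's inequality gives
$$\mathbb E\,\big\|k^{t-1}_{X_1}-k^t_{X_0}\big\|\le\sqrt{I_1/t}.\tag{9}$$

**Step 2: nearby points have overlapping steps.** Let $P'$ be the image of $P$ under the homothety of ratio $1-\frac1{d\Lambda}$ about the center of its inner ball. Put
$$s_0=\frac r{d\Lambda},\qquad s=\frac{s_0}{2d^2},\qquad\gamma=\frac{s_0}{9d^2D}.$$
Then $\mu(P\setminus P')\le1/\Lambda$, and $P'$ has distance at least $s_0$ from $\partial P$.

Let $x,x'\in P'$ satisfy $|x|=|x'|\ge s_0$ and $|x-x'|\le s$. Put $u=s_0/d$. The cap of geodesic radius $(1-1/d)u$ about $x$ is within geodesic distance $u$ of both points. Its area is at least $\omega u^{d-1}/(2ed)$. On it, both densities (8) are at least $2/(\omega\pi Du^{d-2})$. So $k_x^1$ and $k^1_{x'}$ have a common part of mass at least $\gamma$.

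**Step 3: turning futures into labels.** We use correlated sampling [12]. Take a Poisson process of points $(\theta_i,h_i,z_i)$, with unit intensity, on the product of the unit sphere and $\mathbb R_+^2$. Let $\nu$ be a law on an origin-centered sphere, and let $f$ be the density of its direction. Define $\iota(\nu)$ as the index with the smallest $z_i$ among those with $h_i<f(\theta_i)$. The selected pair $(\theta_i,h_i)$ is uniform under the graph of $f$. Considering the first point under the maximum of two densities gives
$$\Pr[\iota(\nu)\ne\iota(\nu')]\le2\|\nu-\nu'\|.$$

Define $\ell(x)=\iota(k^t_x)$, $\ell'(y)=\iota(k_y^{t-1})$ and
$$Z=\big\{x\in P':\ k^1_x\{\ell'\ne\ell(x)\}\ge\gamma/2\big\}.$$
By (9), $\mathbb E\mu(Z)\le(4/\gamma)\sqrt{I_1/t}$. If the exponent in the theorem is large enough, then $Z$ satisfies the size condition of Theorem 3 for the body $P'$ with probability at least $1-1/\Lambda$.

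If $x,x'\notin Z$ are as in Step 2, some $y$ satisfies $\ell(x)=\ell'(y)=\ell(x')$. For the application of Theorem 3 only, give a single label to all points with $|x|<s_0$. These points have measure at most $1/\Lambda$. The theorem now applies in $P'$.

By Markov's inequality, $\pi_{g(X_0)}(P')\ge1/2$ with probability at least $1-2/\Lambda$. At such levels, a share computed in $P$ is at least half of the share computed in $P'$. So the share $w$ of $\ell$, computed in $P$, satisfies
$$\Pr[w(X_0)\le e^{-2\Lambda}]\le C/\Lambda,\tag{10}$$
where the probability includes the Poisson process.

**Step 4: proof of (a).** Let $(\theta,h)$ be the pair selected by $k^t_{X_0}$, and let $f$ be the corresponding density of directions. Put $Y=|X_0|\theta$ and $U=h/f(\theta)$. Then $(X_0,Y)$ has the law of $(X_0,X_t)$, and $U$ is uniform on $[0,1]$.

Any point $x'$ on the sphere of $X_0$ that has the same label satisfies $\kappa_t(x',Y)>U\kappa_t(X_0,Y)$. By symmetry, $\kappa_t(\cdot,Y)$ has $\pi_{g(X_0)}$-integral one. Therefore
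$$w(X_0)\le\frac1{U\,\kappa_t(X_0,Y)} .$$
With (10), this gives $\Pr[\kappa_t(X_0,X_t)>e^{3\Lambda}]\le C/\Lambda+e^{-\Lambda}$, which is (a).

**Step 5: proof of (b).** This is the soft covering argument, which goes back to [18]. Write $\kappa_t=\kappa'+\kappa''$, where $\kappa'=\kappa_t1_{\{\kappa_t\le\sqrt m\}}$.

For fixed $c$ and $y$, the average $\frac1m\sum_i\kappa_t(Y_i,y)$ has mean one. The part coming from $\kappa'$ has variance at most $m^{-1/2}$. The part coming from $\kappa''$ has mean absolute deviation at most $2\,\mathbb E\kappa''(Y_1,y)$. Integrating over $y\sim\pi_c$ and over $c$ gives
$$\mathbb E\,\Big\|\frac1m\sum_ik^t_{Y_i}-\pi_c\Big\|\le\tfrac12m^{-1/4}+\Pr\big[\kappa_t(X_0,X_t)>\sqrt m\big].$$
Part (a), applied with $\sqrt m$ in place of $m$, completes the proof. ∎
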